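# Rank-VBO: Order-Optimal Versatile Query Sets with Provable Gains from Prior Tasks in Optimizing Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

*Bayesian optimization* (BO) of risk measures seeks a decision that performs well under adverse values of an uncontrollable variable. The meta-VBO algorithm of Nguyen et al. (2024) admits prior tasks through a *versatile query set*, from which any choice of queries has regret $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. This bound exceeds the minimax rate by a factor of $\sqrt{\gamma_T}$, and it does not improve when the prior tasks are useful. We close both gaps for *value-at-risk* (VaR) and *conditional VaR* (CVaR). Our algorithm, rank-VBO, has two properties that hold together for every kernel and every adaptive choice from its query set: (i) its regret is $\tilde O(\sqrt{T\gamma_T})$, however harmful the prior tasks are, and (ii) if prior tasks rank the environments well (for VaR, under a slope condition), $\gamma_T$ is replaced by a quantity that counts only one environment per decision and prior task. Lower bounds show that both rates are tight up to logarithmic factors. On one family of VaR problems, a single prior task lowers the achievable regret from $\Omega(T^{2/3})$ to $\tilde O(\sqrt T)$.

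## 1 Introduction

The outcome of an expensive experiment often depends on conditions, such as weather or market movements, that can be set in a simulator but not after deployment. *BO of risk measures* addresses this by optimizing the worst-case value (Bogunovic et al., 2018), VaR or CVaR (Cakmak et al., 2020; Nguyen et al., 2021a;b) of a blackbox function. Related problems have often been solved before, and *meta-BO* tries to exploit these *prior tasks* without being misled by them (Dai et al., 2022).

The closest work to ours is meta-VBO (Nguyen et al., 2024). Its main theorem allows any query from a *versatile query set* (V-set) and bounds the regret by $O(\gamma_T\sqrt T)$. Margraf et al. (2026) transfer candidate surrogate models for CVaR and obtain this rate multiplied by the number of candidates. Neither bound improves with the quality of the prior tasks. The better rate $\tilde O(\sqrt{T\gamma_T})$ is known for vanilla BO (Valko et al., 2013; Camilleri et al., 2021; Li and Scarlett, 2022) and for adversarially robust BO (Ma et al., 2026). Those analyses do not permit arbitrary data-dependent query choices.

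This paper strengthens the main theorem of Nguyen et al. (2024) as follows. Here $d_T^{\mathcal T}\le 1+J|\mathcal X|$ for $J$ prior tasks and a decision set $\mathcal X$, however many environments there are.

| | Objective | Arbitrary choice from a V-set | Any prior tasks | Useful prior tasks |
|---|---|---|---|---|
| Nguyen et al. (2024) | VaR, CVaR, worst case | yes | $\gamma_T\sqrt T$ | $\gamma_T\sqrt T$ |
| Ma et al. (2026) | worst case | no | $\sqrt{T\gamma_T}$ | not used |
| Theorem 3.4 | VaR, CVaR, worst case | yes | $\sqrt{T\gamma_T}$ | $\sqrt{Td_T^{\mathcal T}}$ |

Two obstacles stand in the way. **First**, the usual *Gaussian process* (GP) confidence intervals must in general be inflated by $\sqrt{\gamma_T}$ under adaptive queries (Lattimore, 2023; Hu and Simchi-Levi, 2026). Adaptively chosen action sets can even raise the minimax regret (Jin, 2026). Hence one cannot simply narrow the intervals of meta-VBO. **Second**, trusting the maximizer of a prior task has a price: lowering the regret when a suggested action is optimal raises the worst-case regret (Lattimore, 2015). A known bound on the difference between tasks avoids this price (Cheung and Lyu, 2024), but we have no such bound.

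For the first obstacle, we build a V-set from the unremoved bias of a debiased estimator, so that every permitted sequence of queries makes this bias negligible (Sec. 3.1). For the second, we transfer the *order* in which a prior task ranks the environments (Sec. 3.2). Every ranking yields a valid upper bound on the risk measure, and a good ranking yields a tight one from few queries. An elimination rule that uses only upper bounds then adapts to the best bound available (Sec. 3.3). We give a recommendation strategy in Sec. 3.4 and lower bounds in Sec. 4.

Several ingredients come from earlier work.

- Our estimator is a preconditioned, regularized form of online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Elimination with regularized optimal designs follows Camilleri et al. (2021).
- Taking the smaller of two upper bounds appears in Cheung and Lyu (2024), doubling a guess after a failed test in Dann et al. (2024), and transferring dual solutions in Dinitz et al. (2021).
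- Our CVaR bound uses the standard dual representation of CVaR. Our VaR bound combines the tolerance limits of Wilks (1941) with the idea of spending less effort on scenarios far from the threshold (Broadie et al., 2011).

## 2 Preliminary

### 2.1 BO of Risk Measures

Let $\mathcal X$ and $\mathcal Z$ be finite sets of decisions and environments. The environmental random variable $Z$ has a known distribution $P$ with full support on $\mathcal Z$. The kernel is $\langle\phi(x,z),\phi(x',z')\rangle$, where the features lie in a finite-dimensional Euclidean space and $\|\phi(x,z)\|\le1$.

The blackbox function is $f(x,z)=\langle f,\phi(x,z)\rangle$ with $\|f\|\le B$. We rescale so that $B=1$. Querying $(x_t,z_t)$ returns $y_t$, which is $f(x_t,z_t)$ plus independent $\mathcal N(0,\sigma_n^2)$ noise. For a risk level $\alpha\in(0,1)$, VaR and CVaR are

$$v_f(x;\alpha)\triangleq\inf\{v:P(f(x,Z)\le v)\ge\alpha\},\qquad c_f(x;\alpha)\triangleq\frac1\alpha\int_0^\alpha v_f(x;q)\,dq .$$

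We write $\rho_f(x)$ for either. Both are monotone in $f$ and commute with adding a constant, so $|\rho_f|\le1$. When $\alpha\le\min_zP(z)$, both equal $\min_zf(x,z)$.

Let $x_*$ maximize $\rho_f$, and put $\rho_*\triangleq\rho_f(x_*)$. The instantaneous and cumulative regrets are $r(x)\triangleq\rho_*-\rho_f(x)$ and $R_T\triangleq\sum_{t\le T}r(x_t)$.

The maximum information gain is $\gamma_T\triangleq\max\frac12\log\det(I+\sigma_n^{-2}\sum_{t\le T}\phi_t\phi_t^\top)$, taken over all sequences of $T$ features. For a distribution $\pi$ on a finite set $\Psi$ of vectors, let $S_\pi\triangleq\mathbb E_{\psi\sim\pi}[\psi\psi^\top]$. The *effective dimension* of $\Psi$ is

$$d_N(\Psi)\triangleq1+\max_\pi\operatorname{tr}\big(S_\pi(S_\pi+I/N)^{-1}\big).$$

We write $d_N$ when $\Psi$ consists of all the $\phi(x,z)$. App. A shows that $d_T\le1+5\max(1,\sigma_n^2)\gamma_T$. The notation $\tilde O$ hides constants depending on $\sigma_n$ and polylogarithmic factors, including those in $|\mathcal X|$, $|\mathcal Z|$ and $J$.

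### 2.2 Meta-BO of Risk Measures

We are given a set $\mathcal T$ of $J$ prior tasks. Task $\tau$ supplies a function $\hat\mu_\tau$ on $\mathcal X\times\mathcal Z$, such as its GP posterior mean. No relation between $\hat\mu_\tau$ and $f$ is assumed.

At iteration $t$, the algorithm announces a V-set $\mathcal V_t$, a *selector* picks $x_t\in\mathcal V_t$, and the algorithm picks $z_t$. The selector may use the prior tasks, the entire history and even $f$, but not future randomness. The priority rule of meta-VBO is one example.

For their V-set, with parameters $\lambda\in[0,1]$ and $\eta\in[1,1/\lambda]$, Nguyen et al. (2024, Theorem 3.2) prove that with probability at least $1-\delta$,

$$R_T\le(\eta(1-\lambda)+1)\sqrt{C_1T\beta_T\gamma_T}, \tag{1}$$

where $C_1$ depends only on $\sigma_n$ and $\beta_T$ is of order $\gamma_T+\log(1/\delta)$.

## 3 An Order-Optimal Solution to Meta-BO of Risk Measures

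Rank-VBO has three levels. A *stage* estimates linear functionals of $f$ while the selector chooses the decisions. A *phase* combines several stages into upper bounds on $\rho_f$. A *run* is a sequence of phases that eliminates decisions. Throughout, $\eta\ge1$ controls the size of the V-set.

### 3.1 Versatile Query Set

A *probe* is a pair $(x,w)$, where $w$ is a distribution on $\mathcal Z$. Its feature is $\psi=\mathbb E_{z\sim w}[\phi(x,z)]$. Playing it means drawing $z\sim w$ and querying $(x,z)$.

A stage receives an active set $A\subseteq\mathcal X$, a finite nonempty set of probes at each $x\in A$, a length $N\ge2$, and a confidence parameter $\ell\ge1$. Let $\Psi(x)$ be the features of the probes at $x$, and let $\Psi$ be their union. Choose a distribution $\pi$ on $\Psi$ that maximizes $\log\det(S_\pi+I/N)$, and set

$$S\triangleq S_\pi,\qquad \Sigma\triangleq S+I/N,\qquad D\triangleq1+\operatorname{tr}(S\Sigma^{-1}),\qquad h\triangleq\frac{2\eta^2\log(2N)}N .$$

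If $hD>1$, the stage is *idle*: it announces $\mathcal V_t=A$ for $N$ iterations, plays any probe at $x_t$, and returns $\hat f=0$.

Otherwise, number its iterations $t=1,\dots,N$ and let $\psi_t$ be the feature played at iteration $t$. The stage maintains

$$W_0\triangleq\Sigma^{-1}S^{1/2},\qquad W_t\triangleq(I-h\Sigma^{-1}G_t)W_{t-1},\qquad G_t\triangleq\psi_t\psi_t^\top+I/N .$$

The potential $\Phi_t\triangleq\operatorname{tr}(W_t^\top\Sigma W_t)$ measures the bias that remains. The score $s_t(x)\triangleq\max_{\psi\in\Psi(x)}\|W_{t-1}^\top\psi\|$ measures how much of it a query at $x$ can remove. We define

$$\mathcal V_t\triangleq\begin{cases}A&\text{if }\Phi_{t-1}\le D\exp(-ht/\eta^2),\\[2pt] \{x\in A:\ s_t(x)\ge\eta^{-1}\max_{x'\in A}s_t(x')\}&\text{otherwise.}\end{cases} \tag{2}$$

Membership in $A$ takes the place of the overlapping condition of meta-VBO, and the score threshold takes the place of its uncertainty condition. Once $x_t$ is selected, we play a probe attaining $s_t(x_t)$. The stage returns

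$$\hat f\triangleq hW_0\sum_{t=1}^NW_{t-1}^\top\psi_ty_t .$$

The next two lemmas are proved in App. B.

**Lemma 3.1.** *In a stage that is not idle, $\mathcal V_t$ contains every $x\in A$ whose score is within a factor $\eta$ of the largest. If the selector picks a maximizer of $s_t$, then the V-set is all of $A$ for the next $\lfloor\eta^2\rfloor-1$ iterations of the stage. For every selector, $\Phi_N\le D/(4N^2)$.*

**Lemma 3.2.** *Define the radius $e$ of a stage by*

$$e\triangleq b(N,\ell)\sqrt{d_N(\Psi)/N},\qquad b(N,\ell)\triangleq\eta\sqrt{2\log(2N)}\Big(3+\sqrt{2(1+\sigma_n^2)\ell}\Big).$$

*For every selector and every $u\in\Psi$, conditionally on the history before the stage, $|\langle\hat f-f,u\rangle|\le e$ with probability at least $1-2\exp(-\ell)$.*

Unlike $\sqrt{\beta_T}$ in (1), the multiplier $b(N,\ell)$ contains no information gain, although the selector sees all past noise.

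### 3.2 Transferring Rankings of the Environments

For each $\tau$ and $x$, sort $\mathcal Z$ by increasing $\hat\mu_\tau(x,\cdot)$, breaking ties arbitrarily. In this order, assign to the environments consecutive intervals $(q^-_{\tau,x}(z),q^+_{\tau,x}(z)]$ of lengths $P(z)$ that partition $(0,1]$. Let $z_\tau(x,q)$ be the environment whose interval contains the *rank* $q$. If $q$ is uniform, then $z_\tau(x,q)$ has distribution $P$, whatever the prior task is.

Phase $i$ receives an active set $A$ and an integer $\ell\ge1$. For $x\in A$, it returns

$$U_i(x)\triangleq\min\{1,\ U^{\rm full}(x),\ U^{\rm rank}(x)\}.$$

The two bounds are computed as follows, with $U^{\rm rank}=1$ if there are no prior tasks.

**The full bound.** Run a stage of length $2^i$ whose probes are all pairs $(x,z)\in A\times\mathcal Z$. Set $U^{\rm full}(x)\triangleq\rho_{\hat f}(x)+e$.

**The ranking bound for CVaR.** Define

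$$\psi_\tau(x)\triangleq\frac1\alpha\int_0^\alpha\phi(x,z_\tau(x,q))\,dq,\qquad d_N^{\mathcal T}\triangleq d_N\big(\{\psi_\tau(x):x\in\mathcal X,\tau\in\mathcal T\}\big).$$

Run a stage of length $2^i$ on the probes with features $\psi_\tau(x)$, for $x\in A$ and $\tau\in\mathcal T$. Set $U^{\rm rank}(x)\triangleq\min_\tau\langle\hat f,\psi_\tau(x)\rangle+e$.

**The ranking bound for VaR.** A tail average does not bound VaR from above. We therefore take a maximum over randomly sampled ranks, and estimate those near $\alpha$ most precisely. Define

$$d_N^{\mathcal T}\triangleq\max_{q\in(0,1]}d_N\big(\{\phi(x,z_\tau(x,q)):x\in\mathcal X,\tau\in\mathcal T\}\big).$$

Put $N=\lfloor2^i/i\rfloor$ and $\zeta\triangleq3b(N,\ell)\sqrt{\ell d_N^{\mathcal T}/N}$. If $\zeta>1-\alpha$, set $U^{\rm rank}=1$. Otherwise, partition $(0,\alpha+\zeta]$ into the bands

$$I_0\triangleq(\alpha-\zeta,\alpha+\zeta],\qquad I_j\triangleq(\alpha-2^j\zeta,\ \alpha-2^{j-1}\zeta]\quad(j\ge1),$$

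each intersected with $(0,1]$. For every nonempty band:

1. Let $Q_j$ consist of $2^{j+1}\ell$ independent uniform draws from $I_j$, together with the left endpoint of $I_j$ if it is positive.
2. Run a stage of length $N$ on the pairs $(x,z_\tau(x,q))$ for $x\in A$, $\tau\in\mathcal T$ and $q\in Q_j$. Call its estimate $\hat f_j$ and its radius $e_j$.

Given $\tau$ and $x$, call $z$ *sampled* if $z=z_\tau(x,q)$ for some $q$ in some $Q_j$. Let $j(z)$ be the least such $j$. Set

$$U^{\rm rank}(x)\triangleq\min_\tau\ \max_{z\text{ sampled}}\ \big(\hat f_{j(z)}(x,z)+e_{j(z)}\big).$$

For both risk measures, $d_N^{\mathcal T}\le1+J|\mathcal X|$ by Lemma A.1. The ranking bounds are valid for arbitrary prior tasks. The following condition makes them accurate.

**Definition 3.3.** Let $\varepsilon\ge0$ and $L\ge1/(1-\alpha)$. The prior tasks are *$(\varepsilon,L)$-useful* if every $x\in\mathcal X$ has a task $\tau$ such that, for CVaR,

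$$\langle f,\psi_\tau(x)\rangle\le\rho_f(x)+\tfrac12r(x)+\varepsilon, \tag{3}$$

or, for VaR and all $z\in\mathcal Z$,

$$f(x,z)\le\rho_f(x)+\tfrac12r(x)+\varepsilon+L\big(q^-_{\tau,x}(z)-\alpha\big)_+-\tfrac1L\big(\alpha-q^+_{\tau,x}(z)\big)_+ . \tag{4}$$

Different tasks may serve different decisions, and a ranking may be inaccurate at a poor decision. The algorithm is told neither $\varepsilon$ nor $L$.

### 3.3 Eliminating Decisions with Upper Bounds

Rankings give no lower bound on $\rho_*$, so the usual elimination rule cannot exploit them. Instead, we guess the accuracy of the upper bounds and restart when the guess is refuted. Starting from $g=1$, **rank-VBO** proceeds as follows.

1. Begin a run with $A_1=\mathcal X$ and $i=1$.
2. Execute phase $i$ on $A_i$. Put $m_i\triangleq\max_{x\in A_i}U_i(x)$ and $\theta_i\triangleq m_i-g2^{-i/2}$.
3. If $m_i<\theta_{i'}$ for an earlier phase $i'$ of this run, double $g$ and go to step 1.
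4. Otherwise, set $A_{i+1}\triangleq\{x\in A_i:U_i(x)\ge\theta_i\}$, increase $i$ by one, and go to step 2.

The $n$-th phase, counted over all runs, uses $\ell=\lceil\log(9n^3|\mathcal X|(|\mathcal Z|+J)/\delta)\rceil$. Our main result, proved in App. D, involves the logarithmic quantities

$$\Lambda_T\triangleq\log_2(8T),\quad \ell_T\triangleq\Big\lceil\log\frac{9\Lambda_T^6|\mathcal X|(|\mathcal Z|+J)}\delta\Big\rceil,\quad b_T\triangleq b(T,\ell_T),\quad \kappa_T\triangleq\log_2\big(8b_T\sqrt{d_T}\big).$$

**Theorem 3.4.** *Let $\rho$ be VaR or CVaR, and let $\delta\in(0,1)$. Fix any kernel, any $f$ with $\|f\|\le1$, any prior tasks and any selector. With probability at least $1-\delta$, rank-VBO satisfies both of the following for all $T\ge1$.*

*(a) Regardless of the prior tasks,*
$$R_T\le68\,b_T\sqrt{\kappa_TTd_T}=\tilde O\big(\eta\sqrt{T(1+\gamma_T)}\big).$$

*(b) Whenever the prior tasks are $(\varepsilon,L)$-useful,*
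$$R_T\le34\sqrt{\kappa_T}\Big(C_Tb_T\sqrt{Td_T^{\mathcal T}}+\varepsilon T\Big),$$
*where $C_T=2$ for CVaR and $C_T=13L\sqrt{\Lambda_T\ell_T}$ for VaR.*

The next corollary, proved in App. E, makes part (b) explicit. We treat $\eta$, $L$ and $J$ as constants.

**Corollary 3.5.** *Suppose that the prior tasks are $(\varepsilon,L)$-useful. Each bound below holds with probability at least $1-\delta$.*

*(i) For every kernel, $R_T=\tilde O(\sqrt{T|\mathcal X|}+\varepsilon T)$.*

*(ii) Suppose that the kernel is a product of kernels on $\mathcal X$ and $\mathcal Z$, each bounded by 1, and that at most $m$ distinct rankings occur. Then $R_T=\tilde O(\sqrt{Tm(1+\gamma_T^{\mathcal X})}+\varepsilon T)$, where $\gamma_T^{\mathcal X}$ is the information gain of the kernel on $\mathcal X$.*

*(iii) Suppose that $\mathcal X\subset[0,1]^d$ and $\|\phi(x,z)-\phi(x',z)\|\le H\|x-x'\|^\nu$ for constants $H$ and $\nu\in(0,1]$. Given $T$, sharing rankings within the cells of a suitable grid yields $R_T=\tilde O(T^{(\nu+d)/(2\nu+d)}+\varepsilon T)$.*

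Consider a Matérn kernel with $\nu<1$ on a grid of polynomial size in $[0,1]^{d+d'}$, where $d'$ is the dimension of $\mathcal Z$. The bound (1) is then superlinear. Theorem 3.4(a) gives the exponent $(\nu+d+d')/(2\nu+d+d')$. Part (iii) removes $d'$ and reaches the minimax exponent of BO with no environmental variable (Scarlett et al., 2017). For the squared exponential kernel, the gains over (1) are polylogarithmic.

*Remark* 3.6 (Which prior tasks are useful). Suppose that each $x$ has a task $\tau$ and a nondecreasing map $H_x$ with $|H_x(\hat\mu_\tau(x,z))-f(x,z)|\le\varepsilon_0$ for all $z$. This covers positive scalings and vertical shifts, even ones that vary with $x$. The map $q\mapsto H_x(\hat\mu_\tau(x,z_\tau(x,q)))$ is the quantile function of a variable within $\varepsilon_0$ of $f(x,Z)$. Hence

$$f(x,z_\tau(x,q))\le v_f(x;q)+2\varepsilon_0,$$

and (3) holds with $\varepsilon=2\varepsilon_0$. If, in addition, $v_f(x;\cdot)$ is within $\varepsilon_1$ of a function with slopes in $[1/L,L]$, then (4) holds with $\varepsilon=2\varepsilon_0+2\varepsilon_1$. This is the case for a fine discretization of an outcome whose density is bounded above and below on an interval.

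*Remark* 3.7 (Dependence on the risk level). At a fixed level $\alpha$, multilevel simulation already estimates CVaR at nearly the parametric rate under regularity conditions (Giles and Haji-Ali, 2019). For CVaR, the main point of part (b) is that its constant, and the bound in Corollary 3.5(i), do not depend on $\alpha$. It therefore also covers adversarially robust BO.

*Remark* 3.8 (Relation to meta-VBO). Theorem 3.4 concerns the V-set (2). It does not assert a better bound for the original meta-VBO algorithm. Unlike (1), it depends logarithmically on the size of the domain. If the algorithm were allowed to dictate a fixed fraction of the queries and ignore the others, part (a) would follow from standard elimination arguments. What part (a) adds is that the choice within a factor $\eta$ of the best score is available at every iteration.

### 3.4 Decision Variable Recommendation Strategy

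After $T$ iterations, we recommend the decision $x_T^\star$ that was queried last in the longest run so far. The following is proved in App. D.

**Theorem 3.9.** *On the event of Theorem 3.4, $r(x_T^\star)\le\bar R_T/(2T)$ for all $T$, where $\bar R_T$ is any of the applicable bounds on $R_T$ in that theorem.*

## 4 Lower Bounds

When $|\mathcal Z|=1$, Ma and Scarlett (2026) prove a minimax lower bound of $\Omega(\sqrt{T\gamma_T/\log T})$ for every nonconstant kernel. The next theorem treats a nontrivial environment. Both results of this section are proved in App. F.

**Theorem 4.1.** *Let $\sigma_n=1$, $K\ge10$, $M\ge2$ and $T\ge MK\max(K,M^2)$. Let $\rho$ be VaR at any level $\alpha$, or CVaR at a level $\alpha\le1/M$. There are a problem with $|\mathcal X|=K$ and $|\mathcal Z|\le M+1$, and a family $\mathcal F$ in its unit ball, with the following properties.*

*(i) Every algorithm that learns about $f$ only through its queries has expected regret at least $\sqrt{TMK}/26$ on some $f\in\mathcal F$.*

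*(ii) One fixed set of $M$ prior tasks is $(0,\frac1{1-\alpha})$-useful for all $f\in\mathcal F$.*

*(iii) Each $f\in\mathcal F$ has a single $(0,\frac1{1-\alpha})$-useful prior task whose risk measure is constant in $x$.*

Here $d_T=O(MK)$, so (i) shows that Theorem 3.4(a) is tight up to logarithmic factors. Parts (i) and (ii) show the same for the rate $\sqrt{TJ|\mathcal X|}$ in Theorem 3.4(b).

Part (iii) gives a separation. Fix $K$ and take $M=\lfloor(T/K)^{1/3}\rfloor$. Without prior tasks the regret is $\Omega(T^{2/3})$, while rank-VBO with one prior task has regret $\tilde O(\sqrt T)$. Given exact knowledge of that task, meta-VBO assigns all decisions the same priority, so the lower bound still applies to it.

Finally, a correct ranking alone is not enough for VaR. Some condition like the slope terms in (4) is needed. The proof adapts the argument of Lattimore (2015).

**Proposition 4.2.** *Let $|\mathcal X|=K\ge2$, let $Z$ be uniform on $2M$ points, and let the features be orthonormal. Let $\sigma_n=1$, let $\rho$ be VaR at level $1/2$, and let $0<R\le T/\sqrt{128MK}$. There is an $f_0$ in the unit ball such that any algorithm with expected regret at most $R$ on the whole unit ball has expected regret at least $TM(K-1)/(32R)$ on $f_0$. This holds even if $f_0$ is its prior task.*

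## 5 Conclusion

Rank-VBO keeps the freedom of a versatile query set, attains the minimax regret up to logarithmic factors under arbitrary prior tasks, and has provably smaller regret when those tasks rank the environments well. The two guarantees are compatible because a wrong ranking can only loosen an upper bound. We have not optimized the constants or logarithmic factors, and we have not evaluated the algorithm empirically.

## Reproducibility Statement

The assumptions appear in Sec. 2 and Definition 3.3. Appendices A–F contain all proofs.

## A Review of the Effective Dimension

The following facts are standard. We include proofs for completeness.

**Lemma A.1.**

*(i) $d_N(\Psi)$ is nondecreasing in $N$ and in $\Psi$, and $d_N(\bigcup_j\Psi_j)\le\sum_jd_N(\Psi_j)$.*

*(ii) If every $\psi\in\Psi$ is within distance $\omega$ of a fixed $n$-dimensional subspace, then $d_N(\Psi)\le1+n+N\omega^2$.*

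*(iii) $d_N\le1+5\max(1,\sigma_n^2)\gamma_N$.*

*Proof.* (i) Monotonicity follows from the definition. For a distribution $\pi$ on the union, write $S_\pi=\sum_jc_jS_{\pi_j}$, with $\pi_j$ supported on $\Psi_j$ and $c_j\in[0,1]$. Then

$$\operatorname{tr}\big(c_jS_{\pi_j}(S_\pi+I/N)^{-1}\big)\le\operatorname{tr}\big(c_jS_{\pi_j}(c_jS_{\pi_j}+I/N)^{-1}\big)\le d_N(\Psi_j)-1 .$$

Sum over $j$.

(ii) Let $\Pi$ be the orthogonal projection onto the subspace, and let $F=S_\pi(S_\pi+I/N)^{-1}$. Since $F\preceq I$, we have $\operatorname{tr}(\Pi F)\le n$. Since $F\preceq NS_\pi$, we have $\operatorname{tr}((I-\Pi)F)\le N\omega^2$.

(iii) Put $c=\max(1,\sigma_n^2)$, $V_0=cI$ and $V_t=V_{t-1}+\phi_t\phi_t^\top$, where $\phi_t$ maximizes $\phi^\top V_{t-1}^{-1}\phi$. Call this maximum $u_t$, so that $u_t\le1$. Then

$$\sum_{t\le N}\log(1+u_t)=\log\det(V_N/c)\le2\gamma_N,\qquad N\max_\phi\phi^\top V_N^{-1}\phi\le\sum_{t\le N}u_t\le\frac{2\gamma_N}{\log2}.$$

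By concavity of $\log\det$ and $V_N\succeq cI$,

$$\log\det(I+NS_\pi/c)\le\log\det(V_N/c)+N\operatorname{tr}(V_N^{-1}S_\pi)\le5\gamma_N .$$

Finally, apply $s/(1+s)\le c\log(1+s/c)$ to the eigenvalues of $NS_\pi$. $\square$

## B Proofs of Lemmas 3.1 and 3.2

Assume first that the stage is not idle, so $1/N\le h\le1/D$. Write $\|p\|_\Sigma^2=p^\top\Sigma p$.

The derivative of $\log\det(S_\pi+I/N)$ in the direction of a point mass at $\psi$ is nonpositive at the maximizer $\pi$. Therefore

$$\psi^\top\Sigma^{-1}\psi\le\operatorname{tr}(S\Sigma^{-1})=D-1\qquad\text{for all }\psi\in\Psi. \tag{5}$$

Since also $I/N\preceq\Sigma$, we get $G_t\preceq D\Sigma$, and hence $G_t\Sigma^{-1}G_t\preceq DG_t$. Expanding the square and using $hD\le1$ gives, for every vector $p$,

$$\|(I-h\Sigma^{-1}G_t)p\|_\Sigma^2\le\|p\|_\Sigma^2-h\big(\langle\psi_t,p\rangle^2+\|p\|^2/N\big). \tag{6}$$

*Proof of Lemma 3.1.* The first claim is immediate from (2). Applying (6) to the columns of $W_{t-1}$ gives

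$$\Phi_{t-1}-\Phi_t\ge h\big(s_t(x_t)^2+\|W_{t-1}\|_F^2/N\big)\ge0 .$$

On the other hand,

$$\Phi_{t-1}=\mathbb E_{\psi\sim\pi}\|W_{t-1}^\top\psi\|^2+\|W_{t-1}\|_F^2/N\le\max_{x\in A}s_t(x)^2+\|W_{t-1}\|_F^2/N .$$

So if $s_t(x_t)$ is within a factor $c\ge1$ of the largest score, then $\Phi_t\le\exp(-h/c^2)\Phi_{t-1}$.

We claim that $\Phi_t\le D\exp(-ht/\eta^2)$ for all $t$. This holds at $t=0$ because $\Phi_0=D-1$. In the first case of (2), it follows from $\Phi_t\le\Phi_{t-1}$. In the second case, it follows by induction with $c=\eta$. At $t=N$ it gives $\Phi_N\le D/(4N^2)$.

If $x_t$ maximizes the score, then $c=1$ gives $\Phi_t\le D\exp(-h(t-1+\eta^2)/\eta^2)$. The first case of (2) therefore applies at every $t'$ with $t<t'\le t-1+\eta^2$. $\square$

*Proof of Lemma 3.2.* Since $D\le d_N(\Psi)$, we have $e\ge(3+\sqrt{2(1+\sigma_n^2)\ell})\sqrt{hD}$. In an idle stage this exceeds $1\ge|\langle f,u\rangle|$, which proves the claim.

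Otherwise, let $a=W_0^\top u$ and $p_t=W_ta$. By (5) and $S\preceq\Sigma$, we have $\|p_0\|_\Sigma^2\le\|a\|^2\le D$. Summing (6) gives, on every sample path,

$$h\sum_{t=1}^N\big(\langle\psi_t,p_{t-1}\rangle^2+\|p_{t-1}\|^2/N\big)\le D. \tag{7}$$

Next, $\Sigma p_0=S\Sigma^{-1}u=u-\Sigma^{-1}u/N$ and $\Sigma p_0-\Sigma p_N=h\sum_tG_tp_{t-1}$. Also $\langle\hat f,u\rangle=h\sum_t\langle\psi_t,p_{t-1}\rangle y_t$. Writing $y_t=\langle f,\psi_t\rangle+\xi_t$, we obtain

$$\langle\hat f-f,u\rangle=h\sum_t\langle\psi_t,p_{t-1}\rangle\xi_t-\Big\langle f,\ \frac{\Sigma^{-1}u}N+\Sigma p_N+\frac hN\sum_tp_{t-1}\Big\rangle .$$

Each of the three vectors paired with $f$ has norm at most $\sqrt{hD}$:

- By (5) and $\Sigma\succeq I/N$, we have $\|\Sigma^{-1}u/N\|^2\le D/N\le hD$.
- By $\Sigma\preceq2I$, Lemma 3.1 and $D\le N$, we have $\|\Sigma p_N\|^2\le2\|a\|^2\Phi_N\le D^2/(2N^2)\le hD$.
- By Cauchy–Schwarz and (7), we have $\|\frac hN\sum_tp_{t-1}\|^2\le\frac{h^2}N\sum_t\|p_{t-1}\|^2\le hD$.

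It remains to bound the noise term. The weight $c_t=h\langle\psi_t,p_{t-1}\rangle$ is determined before $z_t$ and the observation noise are drawn. Given everything up to that moment, $\xi_t$ is centered and sub-Gaussian with variance proxy $1+\sigma_n^2$, by Hoeffding's lemma and $|f|\le1$. By (7), $\sum_tc_t^2\le hD$ on every path. The exponential supermartingale thus gives

$$\mathbb E\exp\Big(s\sum_tc_t\xi_t\Big)\le\exp\big(s^2(1+\sigma_n^2)hD/2\big)\qquad\text{for all }s\in\mathbb R.$$

By Chernoff's bound, $|\sum_tc_t\xi_t|\le\sqrt{2(1+\sigma_n^2)\ell hD}$ with probability at least $1-2\exp(-\ell)$. $\square$

## C Validity and Accuracy of the Upper Bounds

**Lemma C.1.** *Phase $i$ lasts between $2^i$ and $2^{i+1}$ iterations. With probability at least $1-\delta$, the following hold in every phase for every active $x$, where $b=b(2^i,\ell)$.*

*(i) $U_i(x)\ge\rho_f(x)$.*

*(ii) $U_i(x)\le\rho_f(x)+2b\sqrt{d_{2^i}/2^i}$.*

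*(iii) If the prior tasks are $(\varepsilon,L)$-useful, then $U_i(x)\le\rho_f(x)+\frac12r(x)+\varepsilon+Cb\sqrt{d^{\mathcal T}_{2^i}/2^i}$. Here $C=2$ for CVaR and $C=13L\sqrt{i\ell}$ for VaR.*

*Proof.* **Length.** The claim is clear for CVaR. For VaR, $\zeta\ge9\cdot2^{-i/2}$. A nonempty band with $j\ge1$ requires $2^{j-1}\zeta<1$, and so $j<i/2-2$. There are therefore at most $i$ bands, which use at most $i\lfloor2^i/i\rfloor\le2^i$ iterations in total.

**The good event.** Suppose that the VaR bands are sampled, so that $\alpha+\zeta\le1$. Fix $x$ and $\tau$, and let

$$E=\{q\in(0,\alpha+\zeta]:f(x,z_\tau(x,q))\ge v_f(x;\alpha)\}.$$

Since $P(f(x,Z)<v_f(x;\alpha))\le\alpha$, the Lebesgue measure of $E$ satisfies $|E|\ge\zeta$. Also $|I_j|\le2^{j+1}\zeta$. The probability that all draws miss $E$ is thus at most

$$\exp\Big(-\sum_j2^{j+1}\ell\,\frac{|E\cap I_j|}{|I_j|}\Big)\le\exp(-\ell).$$

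Call a phase *good* if no such set $E$ is missed and the conclusion of Lemma 3.2 holds for all probes in all its stages. The $n$-th phase has $i\le n$. It has at most $i+1$ stages, each with at most $|\mathcal X|(|\mathcal Z|+J)$ distinct probes. Given the past, it fails to be good with probability at most

$$(2i+3)|\mathcal X|(|\mathcal Z|+J)\exp(-\ell)\le\frac{5\delta}{9n^2}.$$

These bounds sum to less than $\delta$. Assume from now on that all phases are good.

**The full bound.** We have $|\hat f(x,z)-f(x,z)|\le e$ for all $z$. Hence $\rho_f(x)\le U^{\rm full}(x)\le\rho_f(x)+2e$, which proves (ii).

**CVaR.** Put $F(q)=f(x,z_\tau(x,q))$ and $v=v_f(x;\alpha)$. For uniform $q$, the variables $F(q)$ and $v_f(x;q)$ have the same distribution. Therefore

$$\int_0^\alpha(F(q)-v)\,dq\ \ge\ -\int_0^1(v-F(q))_+\,dq\ =\ \int_0^\alpha(v_f(x;q)-v)\,dq .$$

So $\langle f,\psi_\tau(x)\rangle\ge c_f(x;\alpha)$ for every $\tau$, which proves (i). Part (iii) follows from (3) and $U^{\rm rank}(x)\le\min_\tau\langle f,\psi_\tau(x)\rangle+2e$.

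**VaR.** If $\zeta>1-\alpha$, then $L\zeta>1$, so $\rho_f(x)\le U^{\rm rank}(x)=1\le\rho_f(x)+2L\zeta$.

Otherwise, for every $\tau$ some sampled $z$ has $f(x,z)\ge\rho_f(x)$, which proves (i). For (iii), note that $|Q_j|\le2^{j+2}\ell$. Lemma A.1(i) then gives

$$e_j\le b(N,\ell)\sqrt{2^{j+2}\ell d_N^{\mathcal T}/N}\le2^{(j-1)/2}\zeta .$$

Take the task $\tau$ from (4) and a sampled $z$, and put $j=j(z)$. The term of $z$ in $U^{\rm rank}(x)$ is at most $f(x,z)+2e_j$. We bound its excess over $\rho_f(x)+\frac12r(x)+\varepsilon$.

- Suppose that $j=0$. Then $q^-_{\tau,x}(z)<\alpha+\zeta$, so the excess is at most $L\zeta+\sqrt2\,\zeta\le3L\zeta$.
- Suppose that $j\ge1$. The interval of $z$ contains a rank in $Q_j$, and this rank is at most $q'=\alpha-2^{j-1}\zeta$. The interval does not contain $q'$, because $q'\in Q_{j-1}$ and $j$ is minimal. Hence $q^+_{\tau,x}(z)<q'$. With $y=2^{(j-1)/2}$, the excess is at most $(2y-y^2/L)\zeta\le L\zeta$.

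In all cases, $U^{\rm rank}(x)\le\rho_f(x)+\frac12r(x)+\varepsilon+3L\zeta$. Since $2^{i-1}/i\le N\le2^i$, we have $3L\zeta\le9\sqrt2\,Lb\sqrt{i\ell d^{\mathcal T}_{2^i}/2^i}$. This proves (iii). $\square$

## D Proofs of Theorems 3.4 and 3.9

Work on the event of Lemma C.1 and fix $T$. A phase completed within $T$ iterations has $2^i\le T$.

**Step 1: the confidence parameters.** All $U_i$ lie in $[-1,1]$. A restart therefore requires $g2^{-i'/2}<2$ for some completed phase $i'$, and so $g<2\sqrt T$. Thus at most $\Lambda_T$ runs begin within $T$ iterations, and each begins at most $\Lambda_T$ phases. All these phases have $\ell\le\ell_T$.

Note that $\rho_f(x)+\frac12r(x)=\rho_*-\frac12r(x)$. By Lemma C.1, every completed phase satisfies

$$\rho_f(x)\le U_i(x)\le\rho_*-\tfrac12r(x)+\Gamma2^{-i/2}\qquad\text{for all }x\in A_i, \tag{8}$$

with $\Gamma=\Gamma_0\triangleq2b_T\sqrt{d_T}$. If the prior tasks are $(\varepsilon,L)$-useful, then (8) also holds with

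$$\Gamma=\Gamma_1\triangleq C_Tb_T\sqrt{d_T^{\mathcal T}}+\varepsilon\sqrt T .$$

Let $\Gamma$ be either value. Both are at least 1.

**Step 2: the guess stays below $2\Gamma$.** In a run with $g\ge\Gamma$, (8) gives $\theta_i\le\rho_*$ in every completed phase. By induction, $x_*$ is never removed. Hence $m_i\ge\rho_*\ge\theta_{i'}$, and the run does not restart.

It follows that every run begun within $T$ iterations has $g\le2\Gamma$. Taking $\Gamma=\Gamma_0$, the number of these runs is at most $\log_2(4\Gamma_0)=\kappa_T$.

**Step 3: surviving decisions have small regret, even if $x_*$ was removed.** Suppose that a run continues after phase $i$. We claim that $m_i\ge\rho_*$. If $x_*\in A_i$, this follows from (8). Otherwise $x_*$ was removed in a phase $i'<i$. Since there was no restart,

$$\rho_*\le U_{i'}(x_*)<\theta_{i'}\le m_i .$$

For $x\in A_{i+1}$, we now have

$$\rho_*-g2^{-i/2}\le\theta_i\le U_i(x)\le\rho_*-\tfrac12r(x)+\Gamma2^{-i/2}.$$

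Thus $r(x)\le6\Gamma2^{-i/2}$ on $A_{i+1}$. This also holds for $i=0$, because $r\le2$.

**Step 4: summation.** If the $t$-th iteration of a run lies in phase $i$, then $t<2^{i+2}$. The selected decision belongs to $A_i$, so its regret is at most

$$6\Gamma2^{-(i-1)/2}\le6\sqrt8\,\Gamma/\sqrt t\le17\Gamma/\sqrt t. \tag{9}$$

A run of length $T'$ therefore contributes at most $34\Gamma\sqrt{T'}$. By Cauchy–Schwarz over at most $\kappa_T$ runs, $R_T\le34\Gamma\sqrt{\kappa_TT}$. The choices $\Gamma_0$ and $\Gamma_1$ give parts (a) and (b) of Theorem 3.4.

The longest run has length at least $T/\kappa_T$. So (9) gives $r(x_T^\star)\le17\Gamma\sqrt{\kappa_T/T}$, which is Theorem 3.9. $\square$

## E Proof of Corollary 3.5

(i) Use $d_T^{\mathcal T}\le1+J|\mathcal X|$ in Theorem 3.4(b).

(ii) Split the feature set defining $d_T^{\mathcal T}$ (for VaR, at a fixed $q$) into $m$ parts according to the ranking. Within a part, all features have the form $\phi_{\mathcal X}(x)\otimes\mu$ for a single vector $\mu$ with $\|\mu\|\le1$. The effective dimension of the part is thus at most that of $\{\phi_{\mathcal X}(x):x\in\mathcal X\}$. Apply parts (i) and (iii) of Lemma A.1.

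(iii) Put $\omega=T^{-\nu/(2\nu+d)}$. Partition $\mathcal X$ into $n=O(\omega^{-d/\nu})$ cells such that each $x$ and the representative $\bar x\in\mathcal X$ of its cell satisfy $\max_z\|\phi(x,z)-\phi(\bar x,z)\|\le\omega$. Replace $\hat\mu_\tau(x,\cdot)$ by $\hat\mu_\tau(\bar x,\cdot)$.

Passing from $\bar x$ to $x$ changes the left sides of (3) and (4) by at most $\omega$. It changes $\rho_f+\frac12r=\frac12(\rho_*+\rho_f)$ by at most $\omega/2$. The modified tasks are therefore $(\varepsilon+2\omega,L)$-useful.

By Lemma A.1(ii), they have $d_T^{\mathcal T}\le1+Jn+T\omega^2$. Theorem 3.4(b) now gives $R_T=\tilde O(\sqrt{Tn}+\omega T+\varepsilon T)$, which is the claim. $\square$

## F Proofs of the Lower Bounds

### F.1 Proof of Theorem 4.1

**Construction.** Give the pairs in $\mathcal X\times\{1,\dots,M\}$ orthonormal features. For CVaR, let $Z$ be uniform on $\{1,\dots,M\}$.

For VaR, add an environment $0$, and let all pairs $(x,0)$ share one further orthonormal feature. With $\iota=\alpha(1-\alpha)/(2M)$, set $P(0)=\alpha-\iota$ and $P(z)=p\triangleq(1-\alpha+\iota)/M$ for $z\ge1$. Then $p-\iota\ge(1-\alpha)/(2M)$.

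Let $\Delta=\sqrt{MK/(40T)}$, so that $\Delta\le1/(6M)$ and $K\Delta^2\le1/40$. For $\mathbf j=(j_x)\in\{1,\dots,M\}^{\mathcal X}$, define

$$f_{\mathbf j}(x,z)=-\Delta\,\mathbb 1\{z=j_x\}\quad(z\ge1),\qquad f_{\mathbf j}(x,0)=-\tfrac12\quad\text{(VaR only)}.$$

Obtain $f_{\mathbf j,y}$ by resetting the entry at $(y,j_y)$ to zero, and let $\mathcal F=\{f_{\mathbf j,y}\}$. All these functions have squared norm at most $1/4+1/40$.

The risk measure of $f_{\mathbf j}$ equals $-\Delta$ everywhere. That of $f_{\mathbf j,y}$ equals $0$ at $y$ and $-\Delta$ elsewhere.

**Parts (ii) and (iii).** Let $f=f_{\mathbf j,y}$, so that $\rho_f(x)+\frac12r(x)=-\frac12r(x)\ge-\Delta/2$. Consider a ranking at $x$ that lists $0$ first (if present) and $j_x$ next.

For CVaR, the left side of (3) equals $\rho_f(x)$, so (3) holds with $\varepsilon=0$. For VaR, we check (4) with $\varepsilon=0$ and $L=1/(1-\alpha)$:

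- For $z=0$, we have $-1/2\le-\Delta/2-\iota/L$.
- For $z=j_x$, both slope terms vanish and $f(x,z)=-r(x)\le-\frac12r(x)$.
- For every other $z$, we have $f(x,z)=0$, and the right side is at least $-\Delta/2+L(p-\iota)\ge0$.

The single prior task $f_{\mathbf j}$ induces such a ranking at every $x$, which proves (iii). For (ii), take the $M$ tasks $f_{(\tau,\dots,\tau)}$ and use $\tau=j_x$ at $x$.

**Part (i).** Draw $\mathbf j$ uniformly. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the interaction under $f_{\mathbf j}$ and $f_{\mathbf j,y}$. Put $n=\lceil4T/K\rceil$, so that $n\le5T/K\le T/2$. Let $E_y$ be the event that decision $y$ is queried more than $n$ times. Then $\sum_y\mathbb P_0(E_y)\le T/n\le K/4$.

Stop the interaction just before the outcome of the $(n+1)$-th query at $y$, or at time $T$ if there is no such query. The stopped history determines $E_y$. The two functions differ only at $(y,j_y)$. Under $\mathbb P_y$, the index $j_y$ is independent of the history, so this pair is observed at most $n/M$ times in expectation before stopping.

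By joint convexity and the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_0)$ of the stopped histories is at most $n\Delta^2/(2M)\le1/16$. Pinsker's inequality gives $\mathbb P_y(E_y)\le\mathbb P_0(E_y)+1/4$. Hence some $y$ has $\mathbb P_y(E_y)\le1/2$.

Outside $E_y$, the regret is at least $\Delta T/2$. For some $\mathbf j$, the expected regret on $f_{\mathbf j,y}$ is therefore at least $\Delta T/4\ge\sqrt{TMK}/26$. $\square$

### F.2 Proof of Proposition 4.2

Let $\Delta=8R/T$ and fix $x_0\in\mathcal X$. Set $f_0(x_0,\cdot)=0$. For $x\ne x_0$, set $f_0(x,z)=-\Delta$ if $z\le M$, and $f_0(x,z)=\Delta$ otherwise. For $x\ne x_0$ and $z\le M$, obtain $f_{x,z}$ by changing the sign of the entry at $(x,z)$. All these functions have squared norm at most $2MK\Delta^2\le1$.

Under $f_0$, every $x\ne x_0$ has regret $\Delta$. Under $f_{x,z}$, the VaR of $x$ is $\Delta$, so $x_0$ has regret $\Delta$.

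Let $E$ be the event that $x_0$ is queried at least $T/2$ times. By Markov's inequality, $E$ has probability at least $3/4$ under $f_0$ and at most $1/4$ under $f_{x,z}$. Let $N_{x,z}$ count the queries at $(x,z)$. Pinsker's inequality and the chain rule give $2\Delta^2\,\mathbb E_{f_0}[N_{x,z}]\ge1/2$.

Summing over the $M(K-1)$ pairs, the expected regret on $f_0$ is at least $M(K-1)/(4\Delta)=TM(K-1)/(32R)$. $\square$
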